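# Growth of Approximate Dimension in Complete Simple Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a simple game is the least number of weighted games whose intersection it is. O'Dwyer and Slinko (2017) showed that a complete game can have dimension exponential in the number $n$ of players, and that the weights representing it may be forced to disregard its desirability order. We show that these two phenomena determine one another once a fraction $\varepsilon$ of all coalitions may be misclassified. For every complete game, the logarithm of this approximate dimension is of order $\sqrt m$, where $m$ is the least number of strongest players that must be exempted from the order. This holds up to an arbitrarily small fixed change of $\varepsilon$, on which the constants depend, and an additive term $O(\ln^7 n)$. For $\varepsilon$ between $n^{-1/2}$ and a small constant, we also find that the worst-case value of this logarithm is $\sqrt n/\varepsilon$, up to a factor $O(\ln^2(1/\varepsilon))$.

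**Keywords:** simple game, complete simple game, dimension, desirability order, approximation

## 1. Introduction

Every simple game is an intersection of weighted games, and the least number of these is its *dimension* (Taylor and Zwicker, 1993). A game of small dimension has a short description: a coalition wins when it meets each of a few quotas. Olsen et al. (2016) proved that the dimension can be as large as $2^{n-o(n)}$. They asked whether all simple games might nevertheless be fairly close to games of small dimension.

In a *complete* game the players are totally ordered by their desirability as coalition partners (Carreras and Freixas, 1996). Answering a question of Freixas and Puente (2008), O'Dwyer and Slinko (2017) found complete games of exponential dimension among the disjunctive hierarchical games. They also exposed a second difficulty. It may be impossible to give equivalent players equal weights in all the games of an intersection, although Freixas and Puente had assumed that this could be done. Kurz (2021) showed that even the strict part of the order may have to be violated. He also proved that two classes of players suffice for exponential dimension, and that the Boolean dimension of complete games can be exponential.

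These results do not say which complete games have large dimension. Nor do they say whether the growth is caused by a negligible set of coalitions. To address both questions we study $\dim_\varepsilon(G)$, the least dimension of a game that disagrees with $G$ on at most a fraction $\varepsilon$ of the coalitions.

Our main result (Theorem 5) links the two difficulties. Let $m_\varepsilon(G)$ be the least $m$ such that a complete game $G$ is approximated to this accuracy by an intersection, of any size, of weighted games that respect the desirability order outside the $m$ strongest players. For all $\varepsilon\ge0$ and $0<\delta<1$ we prove

$$
\sqrt{m_{\varepsilon+\delta}(G)}\le C_\delta\ln\big(2\dim_\varepsilon(G)\big),\qquad
\ln\dim_{\varepsilon+\delta}(G)\le C_\delta\Big(\sqrt{m_\varepsilon(G)}+\ln^7n\Big),
$$

where $C_\delta$ depends only on $\delta$. The key step (Theorem 4) holds for all simple games. In an intersection of $d$ weighted games, a class of many more than $\ln^2(2d)$ equivalent players can be given equal weights, with a small error and without increasing $d$. Thus the assumption of Freixas and Puente is approximately correct in this range, and we show that the range cannot be extended.

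We also determine the worst case (Theorem 3). For small fixed $\varepsilon$, the largest value of $\dim_\varepsilon$ among complete games is $\exp(\Theta(\sqrt n))$, and a disjunctive hierarchical game with two classes attains this order. General simple games can require $\exp(\Omega(n/\ln n))$. So for this notion of closeness the question of Olsen et al. has a negative answer, even for complete games, but completeness brings a large saving.

The closest earlier work on approximation is by O'Donnell and Wimmer (2007). They showed that approximating simple majority by a disjunctive normal form takes $\exp(\Theta(\sqrt n))$ terms, and our upper bounds build on their construction. Their lower bound does not apply to dimension, since simple majority is a single weighted game. Einy and Haimanko (2026) use the same measure of error as we do. Assuming that the desirability relation on *coalitions* is complete, they show that a game with boundedly many large classes is close to one weighted game.

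## 2. Preliminaries

**Simple Games and Complete Games.**

Let $P=[n]=\{1,\dots,n\}$, where $n\ge2$. We regard a simple game as a monotone function $G\colon2^P\to\{0,1\}$, equal to 1 on the winning coalitions. It is *weighted* if there are weights $w_i\ge0$ and a quota $q$ such that $X$ wins exactly when $w(X)=\sum_{i\in X}w_i\ge q$. We allow any real quota, so both constant games are weighted. A quadruple of coalitions $(X_1,X_2;Y_1,Y_2)$ is a *trading transform* if every player occurs equally often in its two halves.

We write $i\succeq j$ if replacing $j$ by $i$ never turns a winning coalition into a losing one. Players $i$ and $j$ are *equivalent* if $i\succeq j$ and $j\succeq i$. The game is *complete* if $\succeq$ is total, and we then number the players so that $1\succeq2\succeq\dots\succeq n$.

**Approximate Dimension and Faithful Weights.**

In probabilities, $X$ always denotes a uniformly random coalition. The distance between two games is $\rho(G,H)=\Pr[G(X)\ne H(X)]$.

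**Definition 1.** The *$\varepsilon$-dimension* $\dim_\varepsilon(G)$ is the least dimension of a simple game $H$ with $\rho(G,H)\le\varepsilon$.

**Definition 2.** Let $G$ be complete. A weighted game is *$m$-faithful* to $G$ if it has weights satisfying $w_i\ge w_j$ whenever $i,j>m$ and $i\succeq j$ in $G$. We denote by $m_\varepsilon(G)$ the least $m\ge0$ for which some intersection $H$ of $m$-faithful games has $\rho(G,H)\le\varepsilon$.

Clearly $m_\varepsilon(G)\le n$. Outside $[m]$, faithful weights are equal on equivalent players, and a small perturbation makes them respect the strict order strictly.

**Tools from Probability.**

Constants implicit in $O$ and $\Omega$ are absolute unless a subscript indicates otherwise. A binomial variable with parameters $b$ and $1/2$ takes each value with probability at most $b^{-1/2}$. By the Berry–Esseen theorem, its distribution function is within $O(b^{-1/2})$ of the normal one with the same mean and variance.

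We use two inequalities of Hoeffding (1963). First, in $\ell$ draws, independent or without replacement, the proportion of successes falls short of its mean by $1/4$ or more with probability at most $e^{-\ell/8}$. Second, the sums $S_k=S_k(X)=|X\cap[k]|-k/2$ satisfy

$$\Pr\Big[\max_{k\le\ell}|S_k|\ge h\Big]\le2e^{-2h^2/\ell}.\tag{1}$$

We also need the following two results.

**Theorem 1** (Kane, 2014). *Let $Q$ be an intersection of $d$ halfspaces. The fraction of edges of the cube $\{0,1\}^k$ with exactly one end in $Q$ is $O(\sqrt{\ln(2d)/k})$.*

**Theorem 2** (Ehrhard, 1983). *Let $\gamma_1$ be the standard normal measure on $\mathbb R$ and $\Phi$ its distribution function. For nonempty open intervals $I,I'$ and $0<\theta<1$,*

$$\Phi^{-1}\big(\gamma_1(\theta I+(1-\theta)I')\big)\ge\theta\,\Phi^{-1}(\gamma_1(I))+(1-\theta)\,\Phi^{-1}(\gamma_1(I')).$$

**Complete Games and Paths.**

We call $S=(S_1,\dots,S_n)$ the *path* of $X$. A set $A\subseteq\mathbb R^n$ is *increasing* if it is closed under increasing coordinates. For a complete game $G$, let $E(G)$ be the set of players who are last in their equivalence class, and put

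$$A_G=\{\sigma\in\mathbb R^n:\ \text{some winning }Y\text{ has }S_k(Y)\le\sigma_k\text{ for all }k\in E(G)\}.$$

This set is closed and increasing, and $X$ wins exactly when $S(X)\in A_G$ (Carreras and Freixas, 1996). Small errors in the path seldom change the outcome.

**Lemma 1.** *Let $A\subseteq\mathbb R^n$ be a closed increasing set that depends only on the coordinates in $E$. Let $h(k)=\sum_{j:\,k_j\le k}h_j$, where $h_j$ and $k_j\le n$ are positive integers. For any random vector $\sigma$ defined jointly with $X$,*

$$\Pr[1_A(\sigma)\ne1_A(S)]\le2\sum_j\frac{h_j}{\sqrt{k_j}}+\Pr\big[\,|\sigma_k-S_k|>h(k)\text{ for some }k\in E\,\big].$$

*Proof.* Let $e_k$ have ones in positions $k,\dots,n$ and zeros elsewhere. Add to $X$ a random member of $[k]\setminus X$, declaring failure if there is none. The new path is at least $S+e_k$. The total variation distance between this outcome and a uniform coalition equals that between the binomial variable $|X\cap[k]|$ and its shift by one. The latter is the largest binomial probability. Hence, for every increasing $A'$,

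$$\Pr[S+e_k\in A']\le\Pr[S\in A']+k^{-1/2}.$$

Applying this repeatedly to translates of $A$ gives $\Pr[S+h\in A]-\Pr[S-h\in A]\le2\sum_jh_j/\sqrt{k_j}$. Finally, if $|\sigma-S|\le h$ on $E$ and $1_A(\sigma)\ne1_A(S)$, then $S+h\in A$ and $S-h\notin A$. ∎

It is therefore enough to observe the path at a few points.

**Lemma 2.** *For every $0<\delta<1$ there is an integer $C_\delta$ with the following property. If $C_\delta\le m\le n$ and $E\subseteq[n]$, there are cut points $m=c_0<c_1<\dots<c_t$, with $t\ge0$ and $c_1,\dots,c_t\in E$, such that:*

*(i) $t\le C_\delta\ln^6n$ and $\sum_{i=1}^t(c_i-c_{i-1})^{-1/6}\le C_\delta m^{-1/6}$.*

*(ii) Put $S^*_k=S_{c(k)}$, where $c(k)=k$ for $k\le m$, and otherwise $c(k)$ is the largest cut point not exceeding $k$. Then $\Pr[1_A(S^*)\ne1_A(S)]\le\delta$ for every closed increasing $A$ that depends only on the coordinates in $E$.*

*Proof.* Let $\eta=\delta/20$, and let $0<\kappa<1$ be small in terms of $\delta$. For $j\ge1$ put

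$$k_j=2^{j-1}m,\qquad h_j=\lceil\eta\sqrt{k_j}/j^2\rceil,\qquad\ell_j=\kappa k_j/j^5.$$

If $c_i\in[k_j,k_{j+1})$, let $c_{i+1}$ be the least element of $E$ that is at least $c_i+\ell_j$, and stop if there is none. The interval $[k_j,k_{j+1})$ contains at most $2j^5/\kappa$ cut points. This gives (i), since only $O(\ln n)$ values of $j$ occur and $\sum_jj^5\ell_j^{-1/6}=O_\kappa(m^{-1/6})$.

Let $k\in E$ and $k>m$, with $c(k)\in[k_j,k_{j+1})$. Then $k-c(k)<\ell_j$ and $h(k)\ge h_j$. By (1), the last probability in Lemma 1, for $\sigma=S^*$, is at most $\sum_j4j^5\kappa^{-1}e^{-2\eta^2j/\kappa}$. This is below $\delta/2$ for small $\kappa$. The other term is at most $4\eta+8/\sqrt m$, which is below $\delta/2$ for large $m$. ∎

## 3. The Main Results

**Lower Bounds from Random Trades.**

Kurz and Napel (2016) bound the dimension from below by finding losing coalitions of which no two can lose in the same weighted game. An approximation is free to misclassify any small family of this kind, so we use a random trade instead. Flipping random blocks of players is an idea from Peres (2004).

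**Lemma 3.** *Let $Y_0,A_1,B_1,\dots,A_k,B_k$ be random pairwise disjoint coalitions. Let $Y$ consist of $Y_0$ and one set from each pair $A_i,B_i$, chosen by independent fair coins. Obtain $Y'$ by reversing one uniformly selected coin. Suppose that $(Y^+,Y^-;Y,Y')$ is always a trading transform. Then in any game of dimension $d$,*

$$\Pr[Y^+\text{ loses}]+\Pr[Y^-\text{ loses}]\ge\tfrac14\big(\Pr[Y\text{ loses}]-de^{-k/8}\big).$$

*Proof.* Fix one of the $d$ weighted games. Each coin, with probability at least $1/2$, chooses a set that is at least as heavy as its partner. So, except with probability $de^{-k/8}$, at least $k/4$ coins do this in each of the games.

Suppose that this happens and that $Y$ loses in one of the games. With conditional probability at least $1/4$, the coalition $Y'$ is no heavier than $Y$ in that game. Then $Y^+$ and $Y^-$ together weigh less than twice the quota, so one of them loses. ∎

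Split $P$ into $P_1=[\lfloor n/2\rfloor]$ and $P_2=P\setminus P_1$. By the *model* of a coalition $X$ we mean the pair

$$(u,v)=\big(|X\cap P_1|-\lfloor n/4\rfloor,\ |X|-\lfloor n/2\rfloor\big).$$

Any game given by a nondecreasing function of $(u,v)$ is complete and has at most two classes.

**Proposition 1.** *There is an absolute constant $\varepsilon_0>0$ such that:*

*(i) For $1/n\le\varepsilon\le\varepsilon_0$, the disjunctive hierarchical game "$u\ge0$ or $v\ge0$" has $\ln\dim_\varepsilon=\Omega(\sqrt{n/\varepsilon})$.*

*(ii) For $n^{-1/2}\le\varepsilon\le\varepsilon_0$, some complete game with two classes has $\ln\dim_\varepsilon=\Omega(\sqrt n/\varepsilon)$.*

*Proof.* Since $n\ge1/\varepsilon_0$, we may assume that $n$ is large. Let $G$ depend only on the model. Fix an integer $1\le a\le\sqrt n$ and put $k=\lfloor n/(10a)\rfloor$. Call a losing model with $|u|,|v|\le4\sqrt n$ *critical* if both $(u+a,v-a)$ and $(u-a,v+a)$ are winning.

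Given a critical model, choose the sets of Lemma 3 uniformly at random, subject to two conditions. Each $A_i$ and each $B_i$ has $a$ players from $P_1$ and $2a$ from $P_2$, and $Y$ has the given model. There is room for this because $2ak\le n/5$. Suppose that the selected pair contributes $A$ to $Y$ and $B$ to $Y'$. Put

$$Y^+=\big(Y\cup(B\cap P_1)\big)\setminus(A\cap P_2),\qquad Y^-=\big(Y\cup(B\cap P_2)\big)\setminus(A\cap P_1).$$

Then $(Y^+,Y^-;Y,Y')$ is a trading transform. By symmetry, $Y$ is uniform in the model $(u,v)$ and $Y^\pm$ is uniform in the model $(u\pm a,v\mp a)$.

Let $H$ have dimension at most $e^{k/8}/4$. Either $Y$ wins in $H$ with probability at least $1/2$, or, by Lemma 3, the probabilities that $Y^+$ and $Y^-$ lose in $H$ sum to at least $1/16$. By Stirling's formula, each of the three models has probability $\Omega(1/n)$. A model occurs in at most three such triples. Hence, for an absolute constant $c>0$,

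$$\rho(G,H)\ge\frac cn\cdot\#\{\text{critical models}\}.\tag{2}$$

Whenever the right-hand side exceeds $\varepsilon$, we get $\ln\dim_\varepsilon(G)=\Omega(n/a)$.

In (i), the $a^2$ models with $-a\le u,v<0$ are critical, and we take $a=\lfloor\sqrt{\varepsilon n/c}\rfloor+1$.

For (ii), let a coalition win when $\lfloor u/(2a)\rfloor+\lfloor v/(2a)\rfloor\ge0$. The models

$$(2ai+\alpha,\ -2a(i+1)+\beta),\qquad0\le i\le\sqrt n/a,\quad a\le\alpha,\beta<2a,$$

are critical, and there are at least $a\sqrt n$ of them. We take $a=\lfloor\varepsilon\sqrt n/c\rfloor+1$. In both cases $a\le\sqrt n$ if $\varepsilon_0$ is small. ∎

Without completeness the growth is much faster. The next example is the "tribes" function, for which O'Donnell and Wimmer (2007) proved the corresponding bound on conjunctive normal forms.

**Proposition 2.** *For a sufficiently small absolute constant $\varepsilon>0$ and all large $n$, some simple game has $\ln\dim_\varepsilon=\Omega(n/\ln n)$.*

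*Proof.* Take the largest $s$ with $s2^s\le n$, and form $T=2^s$ disjoint committees of size $s$. A coalition wins in $G$ if it contains a whole committee. It loses with probability $(1-1/T)^T\ge1/4$.

Arrange the committees at random into $k=T/2$ ordered pairs. Put each player of the $i$th pair into $A_i$ or $B_i$ by a fair coin, and let $Y_0$ be a uniform subset of the remaining players. Then $Y$ is uniform. Obtain $Y^+$ from $Y$ by filling the first committee of the selected pair and emptying the second. Obtain $Y^-$ by doing the opposite. Both win in $G$, and $(Y^+,Y^-;Y,Y')$ is a trading transform.

The density of $Y^\pm$ with respect to the uniform distribution is $N_0N_1T/(T-1)$, where $N_0$ and $N_1$ count the empty and the full committees. Both counts are binomial with mean 1, so this density has bounded second moment. If $\rho(G,H)\le\varepsilon$, the Cauchy–Schwarz inequality shows that $Y^\pm$ loses in $H$ with probability $O(\sqrt\varepsilon)$. Lemma 3 now gives $\dim(H)\,e^{-T/16}\ge1/4-O(\sqrt\varepsilon)\ge1/8$. ∎

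**Worst-Case Growth in Complete Games.**

For upper bounds we need a cheap way to count votes approximately. A *list* on $B\subseteq P$ is a sequence $J_1,\dots,J_M$ of subsets of $B$ with $J_M=\emptyset$. Its *reading* on $X$ is the least $i$ with $J_i\cap X=\emptyset$. For example, the *plain* list $(\{p\},\emptyset)$ reads 2 if $p\in X$ and 1 otherwise.

**Lemma 4.** *Consider lists of lengths $M_1,\dots,M_T$ on subsets of $[m]$, and let $\nu(X)$ be the vector of their readings. For each $\mathbf i\in\prod_\ell[M_\ell]$, let $F_{\mathbf i}$ be a game of dimension at most $d$ on $P\setminus[m]$. Suppose that $F_{\mathbf i}\le F_{\mathbf i'}$ whenever $\mathbf i\le\mathbf i'$. Then $X\mapsto F_{\nu(X)}(X\setminus[m])$ is a simple game of dimension at most $d\prod_\ell M_\ell$.*

*Proof.* For each $\mathbf i$, extend to $P$ the weighted games that represent $F_{\mathbf i}$. Give every player in one of the $T$ sets indexed by $\mathbf i$ enough weight to win alone, and give the rest of $[m]$ weight zero. A coalition $X$ loses in one of these extensions exactly when it misses all $T$ sets and $F_{\mathbf i}(X\setminus[m])=0$. The first condition implies $\mathbf i\ge\nu(X)$, and it holds for $\mathbf i=\nu(X)$. So the intersection of all the extensions, over all $\mathbf i$, is the required game. ∎

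The following is a continuous-time version of the random formulas of Talagrand (1996) and of O'Donnell and Wimmer (2007).

**Lemma 5.** *For every $B$ and $r>0$ there is a random list on $B$, of expected length $e^{|B|/r}$, whose entries carry increasing real labels and which has the following property. For each fixed $X$, the label $\hat s_B$ of the entry read is distributed as $|X\cap B|+r\ln\xi$, where $\xi$ is exponential with mean 1.*

*Proof.* Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate 1. Put each member of $B$ into each $J_i$ independently with probability $1-e^{-1/r}$. Label $J_i$ by $r\ln\tau_i$, and stop at the first empty set. The length is geometric with mean $e^{|B|/r}$. In the unstopped sequence, the times $\tau_i$ with $J_i\cap X=\emptyset$ form a Poisson process of rate $e^{-|X\cap B|/r}$. The first of them is therefore distributed as $\xi e^{|X\cap B|/r}$. ∎

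We shall use one subdivision of $[m]$ twice. Fix $1\le m\le n$ and $0<\eta\le1/2$, and put $j_0=\lceil2\log_2(1/\eta)\rceil$ and $j_1=\lceil\log_2m\rceil$. The players of $[m]$ numbered at most $2^{j_0}$ are called *leading*. There are at most $2\eta^{-2}$ of them. For $j_0\le j<j_1$ put

$$\eta_j=\frac{\eta}{(j_1-j)^2},\qquad h_j=\lceil\eta_j2^{j/2}\rceil,\qquad D_j=\lceil3\log_2(1/\eta_j)\rceil.$$

Bisect the interval $(2^j,2^{j+1}]$, then its halves, and so on, for $\min(j,D_j)$ rounds. Intersect all these intervals, including the original one, with $[m]$. The nonempty results are the *segments* of scale $j$, and those of the last round are the *cells*. We apply Lemma 1 with $k_j=2^j$, so that

$$h(k)=\sum_{2^j\le k}h_j,\qquad\sum_jh_j2^{-j/2}=O(\eta).\tag{3}$$

Call $X$ *regular* if $|S_k-S_c|\le h_j/4$ whenever $(c,c']$ is a cell of scale $j$ and $c\le k<c'$. This is automatic for singleton cells. By (1),

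$$\Pr[X\text{ is not regular}]\le\sum_j2^{D_j+1}\exp\big(-\eta_j^22^{D_j}/8\big)=\sum_jO(\eta_j)=O(\eta).\tag{4}$$

**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $n^{-1/2}\le\varepsilon\le\varepsilon_0$,*

$$c\,\frac{\sqrt n}{\varepsilon}\ \le\ \max_G\,\ln\dim_\varepsilon(G)\ \le\ C\,\frac{\sqrt n}{\varepsilon}\ln^2\frac1\varepsilon,$$

*where the maximum is over all complete games with $n$ players.*

*Proof.* The lower bound is Proposition 1(ii). For the upper bound we estimate the path by the binary tree method, known from private counting (Dwork et al., 2010; Chan et al., 2011).

Take $m=n$, and let $\eta$ be a small constant multiple of $\varepsilon$. Give each leading player a plain list. Give each segment of scale $j$ an independent list from Lemma 5 with $r_j=h_j/(16D_j)$.

For a leading player $k$ put $\sigma_k=S_k$. For $k\in(2^j,2^{j+1}]$, let $k'\le k$ be the largest endpoint of a cell of scale $j$. The set $[k']$ is a disjoint union of the leading players, one segment of each lower scale, and at most $D_j$ segments of scale $j$. To define $\sigma_k$, add the number of leading players in $X$ to the labels $\hat s_B$ of these segments, and subtract $k'/2$. Each $\sigma_k$ is nondecreasing in the readings.

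We have $\mathbb Ee^{|\ln\xi|/2}\le\Gamma(3/2)+\Gamma(1/2)<3$. So the total error of a given family of at most $D_j$ segments of scale $j$ exceeds $8D_jr_j=h_j/2$ with probability at most $3^{D_j}e^{-4D_j}\le4^{-D_j}$. At most $2^{D_j}$ nonempty families are used at scale $j$, one for each right endpoint of a cell. Together with (4), this shows that $|\sigma_k-S_k|\le h(k)$ for all $k$, except with probability $O(\eta)$.

Put $H(X)=1_{A_G}(\sigma)$. By Lemma 1 and (3), $\mathbb E\rho(G,H)=O(\eta)$. By Lemma 4 with constant games $F_{\mathbf i}$, and by the independence of the lists,

$$\ln\mathbb E\dim(H)\le2\eta^{-2}+\sum_j\frac{(D_j+1)2^j}{r_j}=O\Big(\eta^{-2}+\sum_j\frac{2^{j/2}D_j^2}{\eta_j}\Big)=O\Big(\frac{\sqrt n}\varepsilon\ln^2\frac1\varepsilon\Big).$$

The last step uses $\varepsilon\ge n^{-1/2}$. By Markov's inequality, for some choice of the lists neither $\rho(G,H)$ nor $\dim(H)$ exceeds three times its mean. ∎

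**Equal Weights for Equivalent Players.**

The games just constructed treat equivalent players very unequally. We now show that a smaller intersection gains almost nothing from doing so. The result is similar in spirit to the invariance principle for polytopes of Harsha et al. (2012), but the weights need not be evenly spread.

**Lemma 6.** *Let $a_1,\dots,a_d\in\mathbb R^N$, each having at least $N/2$ non-negative and at least $N/2$ non-positive coordinates. For arbitrary real $\theta_j$, let*

$$Q=\{Y\subseteq[N]:a_j(Y)\ge\theta_j\text{ for all }j\},$$

*and let $\mu_s$ be the fraction of $s$-subsets of $[N]$ that lie in $Q$. Put $s_0=\lfloor N/2\rfloor$ and $\lambda=\ln(2d)$. Then $|\mu_s-\mu_{s_0}|=O(|s-s_0|\sqrt{\lambda/N})$ for $0\le s\le N$.*

*Proof.* The bound is trivial if $\lambda>N/64$ or if $s\notin[N/4,3N/4]$. It therefore suffices to assume $\lambda\le N/64$ and to prove $|\mu_{s+1}-\mu_s|=O(\sqrt{\lambda/N})$ when $s$ and $s+1$ lie in this interval.

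First, let $Y$ be a uniform set of a given size in this interval, and let $Y'$ arise by exchanging a random member for a random non-member. We claim that

$$\Pr[Y\in Q,\ Y'\notin Q]=O(\sqrt{\lambda/N}).\tag{5}$$

Choose at random $k=\lceil N/4\rceil$ disjoint pairs and $|Y|-k$ further elements. The sets made of these further elements and one element of each pair form a $k$-dimensional cube. A random edge of this cube is distributed as $(Y,Y')$, so (5) follows from Theorem 1.

Now let $Y$ be a uniform $s$-set, and let $i,i'$ be independent uniform non-members. Except with probability $de^{-N/32}\le e^{-N/64}$, each $a_j$ is non-positive on at least a quarter of the non-members. If such a set $Y$ violates the $j$th inequality, then so does $Y\cup\{i'\}$ with probability at least $1/4$. Hence

$$\mu_{s+1}-\mu_s\le\Pr[Y\notin Q,\ Y\cup\{i\}\in Q]\le e^{-N/64}+4\Pr[Y\cup\{i\}\in Q,\ Y\cup\{i'\}\notin Q].$$

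The last event requires $i\ne i'$, and given this the two sets differ by a random exchange. So (5) yields the required bound.

For $\mu_s-\mu_{s+1}$, start from a uniform $(s+1)$-set and delete independent uniform members $i$ and $i'$ instead. A violated inequality stays violated when the deleted coordinate is non-negative, so the same argument applies. ∎

**Theorem 4.** *Let $B$ be a set of $b$ pairwise equivalent players in a simple game $G$, and let $H$ be an intersection of $d$ weighted games. By changing only the quotas and the weights of the players in $B$, we can obtain $d$ weighted games, each with equal weights on $B$, whose intersection $H'$ satisfies*

$$\rho(G,H')\le\rho(G,H)+O\Big(\big(\ln^2(2d)/b\big)^{1/6}\Big).$$

*Proof.* Let the $j$th game have weight function $w_j$ and quota $q_j$, and put $\lambda=\ln(2d)$. We may assume that $b\ge64\lambda^2$, since otherwise the bound is trivial. Put $r=\lceil(b\lambda)^{1/3}\rceil\le\sqrt b$ and $N=\lfloor b/r\rfloor$.

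Choose at random disjoint $r$-subsets $R_1,\dots,R_N$ of $B$. Let $u_j\ge0$ be a median of the numbers $w_j(R_i)/r$, $i\in[N]$. The vectors $a_j$ with coordinates $w_j(R_i)-ru_j$ satisfy the hypothesis of Lemma 6. Choose a uniform set $I\subseteq[N]$ of size $s_0=\lfloor N/2\rfloor$. In the new $j$th game, every player of $B$ has weight $u_j$ and the quota is $q_j-a_j(I)$.

Fix $Z\subseteq P\setminus B$, and add to it a uniform $x$-subset of $B$. Let $g(x)\in\{0,1\}$ be the outcome in $G$. Let $p(x)$ and $p'(x)$ be the probabilities of winning in $H$ and in the random game $H'$. Then $\rho(G,H)$ and $\mathbb E\rho(G,H')$ are the averages of $|g(x)-p(x)|$ and $|g(x)-p'(x)|$, over uniform $Z$ and binomial $x$. It is therefore enough to bound $\mathbb E|p(x)-p'(x)|$ for each $Z$.

First consider $x=sr$. Given $R_1,\dots,R_N$, put

$$Q=\{Y\subseteq[N]:a_j(Y)\ge q_j-w_j(Z)-sru_j\text{ for all }j\}.$$

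If $|Y|=s$, then $Z\cup\bigcup_{i\in Y}R_i$ wins in $H$ exactly when $Y\in Q$. The union of $s$ randomly chosen sets $R_i$ is a uniform $sr$-subset of $B$, so $p(sr)=\mathbb E\mu_s$. In $H'$, the coalition $Z$ together with any $sr$ players of $B$ wins exactly when $I\in Q$, so $p'(sr)=\mathbb E\mu_{s_0}$. By Lemma 6,

$$|p(sr)-p'(sr)|=O\big(|s-s_0|\sqrt{\lambda/N}\big).$$

For binomial $x$ and $s=\lfloor x/r\rfloor$ we have $\mathbb E|s-s_0|\le3\sqrt b/r$. As $N\ge b/(2r)$, the mean of the right-hand side is $O(\sqrt{\lambda/r})$.

Both $p$ and $p'$ are nondecreasing with values in $[0,1]$. Any given integer lies in $(sr,x]$ with probability at most $r/\sqrt b$. Hence replacing $x$ by $sr$ changes each of $p$ and $p'$ by at most $r/\sqrt b$ on average. Altogether,

$$\mathbb E|p(x)-p'(x)|=O\big(\sqrt{\lambda/r}+r/\sqrt b\big)=O\big((\lambda^2/b)^{1/6}\big).$$

Some realisation of $H'$ does at least as well as the average. ∎

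The threshold $b\approx\ln^2d$ is sharp. By Theorem 3, the game of Proposition 1(i) can be approximated to any fixed accuracy with $\ln d=O(\sqrt n)$. However, an intersection of games with equal weights on $P_1$ and on $P_2$ accepts the midpoint of any two models that it accepts. It thus misclassifies a whole model in every critical triple, and taking $a=\lfloor\sqrt n\rfloor$ shows that its error is $\Omega(1)$.

For games with few large classes, Theorem 4 rules out intermediate growth.

**Corollary 1.** *Let a simple game $G$ have $t$ equivalence classes, each with at least $b$ players. For $\varepsilon\ge0$ and $0<\delta<1$, either $\dim_{\varepsilon+\delta}(G)\le\lceil2t/\delta\rceil^t$ or $\ln(2\dim_\varepsilon(G))\ge c(\delta/t)^3\sqrt b$, where $c>0$ is absolute.*

*Proof.* Suppose that the second inequality fails. Applying Theorem 4 to each class gives an intersection $H'$, within $\varepsilon+\delta/2$ of $G$, of games whose weights are constant on classes. Put $K=\lceil2t/\delta\rceil$. Round the number of members of $X$ in each class up to the nearest of its quantiles at levels $1/K,2/K,\dots,1$. Each rounding crosses a given threshold with probability at most $1/K$. So rounding changes the outcome in $H'$ with probability at most $\delta/2$. For each of the at most $K^t$ rounded vectors that loses, keep one game in which it loses. The intersection of the games kept is within $\delta/2$ of $H'$. ∎

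**Dimension and the Desirability Order.**

Equal weights within classes need not be correctly ordered between classes. We repair this by the Gaussian symmetrisation of Ehrhard (1983). Call a family of sets $(K_Z)_{Z\subseteq[m]}$ *nested* if $K_Z\subseteq K_{Z'}$ whenever $Z\subseteq Z'$.

**Lemma 7.** *Let $\gamma$ be a non-degenerate Gaussian measure on $\mathbb R^t$. Let $W_Z$, $Z\subseteq[m]$, be closed increasing sets, and let $(K_Z)$ be a nested family of convex sets. Then there is a nested family $(L_Z)$ of closed, convex, increasing sets with $\gamma(W_Z\triangle L_Z)\le\gamma(W_Z\triangle K_Z)$ for all $Z$.*

*Proof.* Call a nested family of open convex sets, possibly empty, *admissible* if it satisfies these inequalities. The interiors of the $K_Z$ form one such family. By Blaschke's selection theorem, applied in larger and larger balls, the indicators of open convex sets form a compact subset of $L^1(\gamma)$. For such sets, inclusion up to a null set implies inclusion. So the admissible families form a compact set, and one of them, $(L_Z)$, maximises

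$$\sum_Z\int_{L_Z}(v_1+\dots+v_t)\,d\gamma(v).$$

Fix a coordinate $i$. Given the other coordinates $y$, the coordinate $v_i$ is normal with an affine mean $\mu(y)$ and a constant variance $s^2$. Let $p_Z(y)$ be the conditional measure of the section of $L_Z$ over $y$. Replace each section by the upward half-line of the same measure, obtaining

$$\{v:\ v_i>\mu(y)-s\,\Phi^{-1}(p_Z(y))\}.$$

By Theorem 2 and the convexity of $L_Z$, the function $\Phi^{-1}(p_Z)$ is concave where $p_Z>0$. Hence the new sets are convex, and they are still nested. Their distances to the $W_Z$ have not grown, because every section of $W_Z$ is an upward half-line (possibly empty or the whole line). So their interiors are admissible.

The replacement preserves the integrals of all coordinates other than $v_i$. It strictly increases the integral of $v_i$ over any set that changes by more than a null set. By maximality, each $L_Z$ equals the interior of its replacement. As $i$ was arbitrary, every $L_Z$ is increasing, and we take closures. ∎

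We can now prove the main theorem.

**Theorem 5.** *For every $0<\delta<1$ there is a constant $C_\delta$ such that, for every complete game $G$ with $n$ players and every $\varepsilon\ge0$,*

$$\text{(a)}\quad\sqrt{m_{\varepsilon+\delta}(G)}\le C_\delta\ln\big(2\dim_\varepsilon(G)\big),$$

$$\text{(b)}\quad\ln\dim_{\varepsilon+\delta}(G)\le C_\delta\Big(\sqrt{m_\varepsilon(G)}+\ln^7n\Big).$$

*Proof of (a).* Let $H$ have dimension $d=\dim_\varepsilon(G)$ and satisfy $\rho(G,H)\le\varepsilon$. Put $m=\lceil C\ln^2(2d)\rceil$, where $C$ is large in terms of $\delta$. We show that $m_{\varepsilon+\delta}(G)\le m$, and we may assume that $m<n$.

*Step 1: equal weights on blocks.* Apply Lemma 2 with $E=E(G)$ and accuracy $\delta/4$. The simple game $G^*=1_{A_G}(S^*)$ is within $\delta/4$ of $G$. In $G^*$, the players of each block $B_i=(c_{i-1},c_i]$ are equivalent, and the players after $c_t$ are dummies. Fix the votes of these dummies in $H$, in the way that minimises the distance to $G^*$, and absorb their weights into the quotas. Then apply Theorem 4 to $B_1,\dots,B_t$ in turn. We obtain an intersection $H'$ of games whose weights are constant on each block and zero after $c_t$. By Lemma 2(i),

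$$\rho(G^*,H')\le\varepsilon+\delta/4+O_\delta\big((\ln^2(2d)/m)^{1/6}\big).\tag{6}$$

If $t=0$, these games are already $m$-faithful and we are done. So let $t\ge1$.

*Step 2: passing to increasing convex sets.* Put $U=(S_{c_i}-S_m)_{i=1}^t$. When $X\cap[m]=Z$, we have $G^*(X)=1_{W_Z}(U)$ and $H'(X)=1_{K_Z}(U)$. Here the sets $W_Z$ are closed and increasing, and the $K_Z$ form a nested family of convex polyhedra.

The increments of $U$ are independent centred binomial variables. Couple each of them with a centred normal variable of the same variance, by writing both as nondecreasing functions of one uniform variable. Let $V$ be the Gaussian vector with these normal increments. For every closed set $A$ that is convex or increasing,

$$\Pr[1_A(U)\ne1_A(V)]=O\Big(\sum_i|B_i|^{-1/2}\Big)=O_\delta(m^{-1/6}).\tag{7}$$

To see this, exchange the increments one at a time. With the others fixed, the values of the $i$th increment that put the vector in $A$ form an interval. By the Berry–Esseen theorem, either endpoint separates the two coupled increments with probability $O(|B_i|^{-1/2})$.

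Apply Lemma 7 to the law of $V$, and put $H''(X)=1_{L_{X\cap[m]}}(U)$. Using (7) for $W_Z$, $K_Z$ and $L_Z$, we get $\rho(G^*,H'')\le\rho(G^*,H')+O_\delta(m^{-1/6})$. By (6), $\rho(G,H'')\le\varepsilon+\delta$ when $C$ is large.

*Step 3: faithful weights.* Let $Y$ lose in $H''$, and put $Z=Y\cap[m]$. Some inequality $\sum_i\alpha_iU_i\ge\theta$ holds on $L_Z$ and fails at $U(Y)$. As $L_Z$ is increasing, all $\alpha_i\ge0$. (If $L_Z$ is empty, take $\alpha=0$ and $\theta=1$.) This inequality defines a weighted game in which a player $p>m$ has weight $\sum_{i:\,c_i\ge p}\alpha_i$. These weights are nonincreasing in $p$. They are equal on equivalent players, because $c_1,\dots,c_t\in E(G)$.

Give the players of $Z$ weight zero, and give each player of $[m]\setminus Z$ enough weight to win alone. The resulting game is $m$-faithful, and $Y$ loses in it. A coalition $X$ that wins in $H''$ either meets $[m]\setminus Z$ or has $U(X)\in L_{X\cap[m]}\subseteq L_Z$, so it wins in this game. Hence $H''$ is the intersection of these games over all losing $Y$. ∎

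*Proof of (b).* Put $m=\max(1,m_\varepsilon(G))$. Let $H$ be an intersection of $m$-faithful games with $\rho(G,H)\le\varepsilon$, and let $\eta$ be a small constant multiple of $\delta$.

*Step 1: the players outside $[m]$.* We construct a simple game $H^*$ with $\rho(H,H^*)\le\eta$ such that, for each $Z\subseteq[m]$, the game $H^*_Z=H^*(Z\cup\cdot)$ on $P\setminus[m]$ has dimension at most $d^*=\exp(O_\eta(\ln^7n))$.

Let $m'$ be the constant of Lemma 2 for accuracy $\eta$. If $n-m<m'$, take $H^*=H$. Otherwise let $S'_k=S_{m+k}-S_m$ be the path of the last $n-m$ players. In an $m$-faithful game, with $w_{n+1}=0$,

$$w(X\setminus[m])=\sum_{k=1}^{n-m}(w_{m+k}-w_{m+k+1})(S'_k+k/2),$$

and all the coefficients are non-negative. So, for each $Z$, the inequalities defining $H$ describe a closed increasing set of paths $S'$.

Apply Lemma 2 to these $n-m$ players, with $c_0=m'$ and $E=[n-m]$, and replace $S'_k$ by $S'_{c(k)}$ in every inequality. This gives weighted games whose intersection $H^*$ is within $\eta$ of $H$. For fixed $Z$, they all depend only on the vector $(S'_{c(k)})_k$, which takes at most $2^{m'}(n+1)^t$ values. One game for each losing value suffices to represent $H^*_Z$, and this gives the bound $d^*$.

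*Step 2: the players in $[m]$.* We use the subdivision of $[m]$ introduced before Theorem 3. Give each leading player a plain list. Give each cell $B$ of scale $j$ a uniformly random ordering and a list from Lemma 5 with $r_j=\eta_jh_j2^{-D_j}$. All these choices are independent.

For uniform $X$, the label $\hat s_B$ has a continuous distribution. So some nondecreasing function $N_B$ of $\hat s_B$ has the same binomial law as $|X\cap B|$. Among all couplings of two laws on the line, the monotone one minimises the expected distance. Therefore $\mathbb E|N_B-\hat s_B|\le\mathbb E\big||X\cap B|-\hat s_B\big|$, and

$$\mathbb E\big|N_B-|X\cap B|\big|\le2r_j\,\mathbb E|\ln\xi|=O(r_j).$$

By Markov's inequality, the sum of these errors over the cells of scale $j$ exceeds $h_j/2$ with probability $O(\eta_j)$.

Obtain $\tilde X$ from $X$ by replacing $X\cap B$, in every cell $B$, by the first $N_B$ players in the ordering of $B$. The $N_B$ are independent binomial variables, independent of the orderings, so $\tilde X$ is again uniform. By (4), both $X$ and $\tilde X$ are regular except with probability $O(\eta)$. It follows that $|S_k(\tilde X)-S_k(X)|\le h(k)$ for all $k$, again except with probability $O(\eta)$. Lemma 1 and (3) give $\Pr[G(X)\ne G(\tilde X)]=O(\eta)$.

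For fixed lists and orderings, put $H'(X)=H^*(\tilde X)$. Since $\tilde X$ is uniform,

$$\mathbb E\rho(G,H')\le\Pr[G(X)\ne G(\tilde X)]+\rho(G,H^*)\le\varepsilon+O(\eta).$$

The set $\tilde X\cap[m]$ is determined by the readings and grows with them. So Lemma 4 applies to $H'$, and

$$\ln\mathbb E\dim(H')\le\ln d^*+2\eta^{-2}+\sum_j\frac{2^j}{r_j}=\ln d^*+O\Big(\eta^{-2}+\sum_j\frac{2^{j/2}}{\eta_j^5}\Big)=O_\eta\big(\ln^7n+\sqrt m\big).$$

The event $\dim(H')\le\eta^{-1}\mathbb E\dim(H')$ has probability at least $1-\eta$. Conditioning on it raises the mean of $\rho(G,H')$ by at most $\eta$. Hence some realisation has the required dimension and lies within $\varepsilon+O(\eta)\le\varepsilon+\delta$ of $G$. ∎

For rates of growth, Theorem 5 immediately gives an exact criterion.

**Corollary 2.** *Let $G_n$ be complete games with $n$ players, and let $0<\alpha\le1/2$. Then $\ln\dim_\varepsilon(G_n)=O_\varepsilon(n^\alpha)$ for every $\varepsilon>0$ if and only if $m_\varepsilon(G_n)=O_\varepsilon(n^{2\alpha})$ for every $\varepsilon>0$. The same holds with $o$ in place of $O$.*

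## 4. Exact dimension and Boolean dimension

**Why an error must be allowed.**

Theorem 5(a) with $\varepsilon=0$ concerns the ordinary dimension. It says that a complete game of dimension $d$ is within $\delta$ of an intersection that respects the order of all but its $O_\delta(\ln^2(2d))$ strongest players.

The error $\delta$ cannot be dropped. O'Dwyer and Slinko (2017) consider two senior and five junior players, where a coalition wins if it has two seniors or five members. This game has dimension 2, and it still does after we add $n-7$ veto players. Suppose that all veto players are present. An $(n-7)$-faithful game that accepts two seniors with one junior, and also five juniors, must accept one senior with three juniors, which is losing. So this game has $m_0(G)>n-7$.

**Boolean dimension.**

The Boolean dimension (Faliszewski et al., 2009) is the least size of a formula that builds the game from weighted games, here using unions and intersections. O'Dwyer and Slinko asked how it behaves in complete games, and Kurz (2021) showed that it can be exponential. Unlike the growth in Proposition 1, this growth largely disappears under approximation.

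**Proposition 3.** *For $0<\delta<1$, every complete game with $n$ players is within $\delta$ of a complete game of Boolean dimension $\exp(O_\delta(\ln^7n))$.*

*Proof.* We may assume that $n\ge C_\delta$, and apply Lemma 2 with $m=C_\delta$ and $E=E(G)$. The game $1_{A_G}(S^*)$ is within $\delta$ of $G$. It is complete, being a nondecreasing function of the path. It is the union, over the at most $2^m(n+1)^t$ winning values $\sigma$ of $S^*$, of the intersections of the $n$ weighted games $S^*_k\ge\sigma_k$. ∎

## 5. Conclusion and open questions

We have shown that the approximate dimension of a complete game is governed by the number of strongest players whose order the weights must disregard, up to a small change of accuracy, a constant power and a quasi-polynomial factor. For small fixed error, its worst-case growth is $\exp(\Theta(\sqrt n))$. The following questions remain:

- Is the factor $\ln^2(1/\varepsilon)$ in Theorem 3 needed?
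- Can $\ln^7n$ in Theorem 5(b) be replaced by $\ln n$? This would characterise the complete games of polynomial approximate dimension.
- We have counted all coalitions equally. What takes the place of Theorem 5 when the votes are correlated?
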